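# Tight Guarantees for the Relaxed Scheduling of Meshed Water Distribution Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pump schedules for water distribution systems (WDS) are often computed after relaxing the quadratic head-loss law to an inequality, which gives a mixed-integer second-order cone program (MI-SOCP). This relaxation has been proved exact only on special networks. The present work determines how wrong it can be on an arbitrary network. Suppose the WDS has one pumping station and a common pressure limit. Then every relaxed schedule can be curtailed to a hydraulically exact one that costs no more and delivers, in every period, at least a fraction $1/(1+\frac12e^{-15/8})\approx0.9288$ of the scheduled water. The constant is best possible, even for planar networks, and the best constant is also found for unequal pressure limits. A continuous SOCP of linear size, without flow-direction binaries, has the same guarantee. This yields a constant-factor approximation algorithm for multi-period scheduling, whereas both the exact problem and its MI-SOCP relaxation are shown to be NP-hard to approximate within some constant. A second tight bound covers several stations and tanks that discharge into the network.

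**Index Terms**—Optimal water flow, convex relaxation, approximation algorithms, Hardy inequality, potential-based flows.

## I. Introduction

Water utilities lower their electricity bills by pumping when prices are low and storing the water in elevated tanks. Friction limits how much can be moved in those hours, since the pressure drop along a pipe equals a constant times the squared flow. This equality makes the optimal water flow (OWF) problem non-convex. A popular remedy asks only that the drop be *at least* that large. With one binary variable per pipe for the flow direction, the result is an MI-SOCP. In physical terms, the relaxation puts a throttling valve on every pipe. The actual network has no such valves, so an operator needs to know how much of a relaxed schedule can be carried out.

Earlier work has approached this question in three ways. The first looks for conditions under which nothing is lost, such as the presence of valves on the pipes [2] or a branched topology [3]. Singh and Kekatos [1] added a penalty on pressure differences and proved that it restores the hydraulic law on isolated rings with a common pressure limit. They left general cycles open, although their tests on meshed networks were encouraging. For the simpler task of solving the flow equations with given injections, they later covered networks whose cycles share no pipes [4].

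The second way searches beyond a single relaxation. It includes branch-and-bound over polyhedral relaxations [5], [6], duality-based reformulations for network design [7], and neighborhood search for repairing relaxed solutions [8]. These methods apply to any topology, but they have no polynomial bound on their running time.

The third way measures the gap numerically. This has been done for load delivery in gas networks [9], [10], which obey the same law in squared pressures. The gaps reported in [9] are at most about 3%. To our knowledge, no bound valid for all networks has been proved. The closest structural results are the cut inequalities of [11] and the hardness results of [12], [13].

This work makes three contributions. First, Section V finds the exact worst-case gap of the relaxation over all networks fed by one station (Theorems 2 and 3). With a common pressure limit, the gap is about 7.1% of the scheduled water, whatever the size, topology, pipe coefficients, and demands. The extra pressure needed to avoid any curtailment is also determined (Theorem 4). Second, Section IV shows that the MI-SOCP is itself hard to approximate (Theorem 1) and replaces it by a continuous SOCP with the same worst-case gap. Third, Theorem 5 gives a tight bound for several stations and discharging tanks, provided that supply heads exceed delivery heads in every period.

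Several classical ideas are used. Schedules are recovered through the content model of [14] in its pressure-driven form [15]. Lemma 2 is a Hardy inequality of the kind derived from Picone's identity [16], and composing a potential with a scalar function is standard in potential theory [17]. The factor $4/27$ in Theorem 5 comes from the variational-inequality argument used for the price of anarchy in [18].

## II. Water Network Modeling

The model follows [1]. A WDS is a connected graph $(\mathcal M,\mathcal P)$ operated over $T$ periods of length $\delta$. The time index is dropped when a single period is discussed. Let $d_m$ be the injection at node $m$, let $h_m$ be its pressure head, and let $d_{mn}=-d_{nm}$ be the flow from $m$ to a neighbor $n\sim m$. Conservation of water and the Darcy–Weisbach law read

$$d_m=\sum_{n\sim m}d_{mn},\tag{1}$$

$$h_m-h_n=c_{mn}d_{mn}|d_{mn}|,\tag{2}$$

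where $c_{mn}=c_{nm}>0$. Consumers have $d_m\le0$ and junctions have $d_m=0$. The pressure limits are

$$h_m\ge\underline h_m.\tag{3}$$

A *station* consists of a reservoir, a fixed-speed pump, and a valve. If $\bar h_m$ is the reservoir head plus the pump gain, then

$$0\le d_m\le\bar d_m,\qquad d_m>0\Rightarrow h_m\le\bar h_m.\tag{4}$$

The pumping cost is a nonnegative linear combination of the station injections. Booster pumps inside the network and positive minimum pump flows, both allowed in [1], are not considered.

A tank with cross-section $A_m$ is filled from the top and emptied from the bottom, through valves. Its level $\ell_m^t$ obeys

$$\ell_m^t=\ell_m^{t-1}-\frac{\delta d_m^t}{A_m},\qquad\underline\ell_m\le\ell_m^t\le\bar\ell_m,\qquad\ell_m^T=\ell_m^0,\tag{5}$$

$$d_m^t<0\Rightarrow h_m^t\ge\bar\ell_m,\qquad d_m^t>0\Rightarrow h_m^t\le\ell_m^t.\tag{6}$$

Solutions of (1)–(2) satisfy a *maximum principle*. Unless all injections vanish, the largest pressure is attained at a node with $d_m>0$, because water leaves the set of nodes of largest pressure through every pipe on its boundary. Likewise, the smallest pressure is attained at a node with $d_m<0$.

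## III. Problem Formulation

Until Section V-D, the WDS is fed by one station $r$. Tanks are filled from the network and serve their own districts directly, as in [3], but the topology is arbitrary.

Without loss of generality $h_r=\bar h_r$. For $m\ne r$, write $q_m:=-d_m\ge0$ for the withdrawal. Write $v_m:=h_r-h_m$ for the head loss. Every consumer or tank has a *budget* $H_m>0$, which is $\bar h_r$ minus the pressure it needs in order to receive water. Thus

$$q_m>0\Rightarrow v_m\le H_m.\tag{7}$$

Let $\bar H:=\max_mH_m$ and $\kappa:=\bar H/\min_mH_m$. Junctions are given the budget $\bar H$. The case $\kappa=1$ is that of a common limit, as assumed for rings in [1].

Condition (7) imposes pressure limits only where water is drawn. If all the $\underline h_m$ are equal, the maximum principle then gives (3) at every node, whatever the tank heights. Remark 1 treats the remaining case.

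Let $\mathcal Q_1$ be the set of vectors $\mathbf q\ge\mathbf0$ for which (1), (2), and (7) have a solution. All other restrictions are collected in a polytope $\mathcal U$ of nonnegative schedules $(\mathbf q^1,\dots,\mathbf q^T)$. It is assumed *down-closed*, meaning that reducing withdrawals preserves membership. Consumer demands, limits on the volume a tank can accept over a time window, pump capacities, and energy budgets are all of this form. If $\omega_t\ge0$ is the value of water net of its pumping cost in period $t$, the scheduling problem is

$$f_1:=\max\ \sum_{t=1}^T\omega_t\mathbf1^\top\mathbf q^t\quad\text{s.to}\quad(\mathbf q^t)_t\in\mathcal U,\quad\mathbf q^t\in\mathcal Q_1\ \ \forall t.\tag{P1}$$

Minimizing cost under prescribed demands is addressed after Corollary 1.

## IV. Convex Relaxation

### A. The Mixed-Integer Relaxation

The relaxation of [1] replaces (2) by the following condition, imposed in both directions of every pipe:

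$$d_{mn}>0\Rightarrow h_m-h_n\ge c_{mn}d_{mn}^2.\tag{8}$$

Let $\mathcal Q_2$ be defined like $\mathcal Q_1$ with (8) in place of (2). Let (P2) be problem (P1) with $\mathcal Q_2$ in place of $\mathcal Q_1$, and let $f_2$ be its value. Both problems are hard, as shown in the appendix.

**Theorem 1.** *There is an $\epsilon_0>0$ such that approximating either (P1) or (P2) within a factor $1-\epsilon_0$ is NP-hard. This holds for $T=2$, $\kappa=1$, and $\omega_1=\omega_2=1$, with $\mathcal U$ described only by consumer demands and tank volumes.*

Two-period potential-based flow with many supply nodes was already known to be strongly NP-hard [13]. Theorem 1 needs only one source and applies to the relaxation too. It shows that an efficient method must accept a constant loss unless P = NP.

### B. Removing the Binary Variables

The idea is to divide each flow by the square root of the local head loss. A pipe then acts as a lossy link that receives $x$ and delivers a concave function of $x$. For every ordered pair of neighbors $(m,n)$ with $n\ne r$, introduce $y_{mn}\ge0$, and also $x_{mn}\ge0$ if $m\neq r$. Let $\mathcal Q_3$ be the set of $\mathbf q\ge\mathbf0$ for which these variables can satisfy

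$$y_{mn}\le\frac{x_{mn}}{\sqrt{1+c_{mn}x_{mn}^2}}\quad(m\ne r),\qquad y_{rn}\le\frac1{\sqrt{c_{rn}}},\tag{9a}$$

$$\sum_{n\sim m}y_{nm}-\sum_{n\sim m,\,n\ne r}x_{mn}\ge\frac{q_m}{\sqrt{H_m}}\quad(m\ne r).\tag{9b}$$

The first inequality in (9a) holds if and only if there are $w,w'\ge0$ with

$$y^2\le wx,\qquad y^2\le w',\qquad w^2+cw'^2\le y^2.$$

Hence $\mathcal Q_3$ is described by $O(|\mathcal P|)$ three-dimensional cones. Let (P3) be the SOCP obtained from (P1) by using $\mathcal Q_3$, and let $f_3$ be its value.

**Lemma 1.** $\mathcal Q_1\subseteq\mathcal Q_2\subseteq\mathcal Q_3$.

*Proof:* The first inclusion is clear. Under (8), the head loss increases strictly along the flow. Tracing the flow upstream from any node $m\ne r$ that it visits leads to $r$. So $v_m>0$ at such nodes, and no water enters $r$. Whenever $d_{mn}>0$, set $y_{mn}=d_{mn}/\sqrt{v_n}$ and, if $m\ne r$, $x_{mn}=d_{mn}/\sqrt{v_m}$. Set the other variables to zero. Then

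$$y_{mn}^{-2}-x_{mn}^{-2}=(v_n-v_m)/d_{mn}^2\ge c_{mn},$$

and similarly $y_{rn}^{-2}\ge c_{rn}$. This is (9a). At a visited node, the left side of (9b) equals $q_m/\sqrt{v_m}$, so (7) gives (9b). At other nodes both sides vanish. ∎

The analysis uses only the following property of $\mathcal Q_3$.

**Lemma 2.** *If $\mathbf q\in\mathcal Q_3$, then every $\boldsymbol\phi\ge\mathbf0$ with $\phi_r=0$ satisfies*

$$\sum_{m\ne r}\frac{q_m}{\sqrt{H_m}}\,\phi_m^{3/2}\le\sum_{(m,n)\in\mathcal P}\frac{|\phi_m-\phi_n|^{3/2}}{\sqrt{c_{mn}}}.\tag{10}$$

*Proof:* Fix an ordered pair $(m,n)$ with $m,n\ne r$, drop the subscripts of $x,y,c$, and let $\Delta:=\max\{\phi_n-\phi_m,0\}$. If $x>0$, Hölder's inequality gives

$$\phi_n\le\phi_m+\Delta\le(x^{-2}+c)^{1/3}\big(x\phi_m^{3/2}+c^{-1/2}\Delta^{3/2}\big)^{2/3}.$$

Together with (9a), this yields $y\phi_n^{3/2}-x\phi_m^{3/2}\le c^{-1/2}\Delta^{3/2}$. The latter is trivial if $x=0$, and it holds without the $x$ term if $m=r$. Sum over all ordered pairs and apply (9b). ∎

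When $\phi_m$ counts the nested disjoint cuts that separate $m$ from $r$, (10) implies the single-source case of the cut inequalities in [11].

## V. Recovering Feasible Schedules

### A. Feasibility

Given heads $\theta_m$ and closed intervals $\mathcal I_m$, consider the content problem [14], [15]

$$\min\ \frac13\sum_{(m,n)\in\mathcal P}c_{mn}|d_{mn}|^3-\sum_m\theta_md_m\quad\text{s.to}\quad(1),\quad d_m\in\mathcal I_m\ \ \forall m.\tag{11}$$

It can be written as an SOCP; see [4]. Its cost is strictly convex and coercive in the pipe flows, so it has a unique minimizer whenever it is feasible. Let $\mathbf h$ be the multipliers of (1). The optimality conditions are exactly (2) together with

$$d_m>\inf\mathcal I_m\Rightarrow h_m\le\theta_m,\qquad d_m<\sup\mathcal I_m\Rightarrow h_m\ge\theta_m.\tag{12}$$

A first consequence is a version of the known monotonicity of such networks [9].

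**Lemma 3.** *Let $(\mathbf d,\mathbf h)$ satisfy (1)–(2), with $h_m\le\alpha$ whenever $d_m>0$. Prescribe $d'_m\in[d_m,0]$ at the nodes with $d_m\le0$. These values extend to a solution $(\mathbf d',\mathbf h')$ of (1)–(2) such that $d'_m\in[0,d_m]$ at the other nodes, $h'_m\le\alpha$ whenever $d'_m>0$, and $\mathbf h'\ge\mathbf h$.*

*Proof:* Assume that some withdrawal is strictly reduced, since otherwise there is nothing to prove. Solve (11) with the prescribed injections fixed, and with $\mathcal I_m=[0,d_m]$ and $\theta_m=\alpha$ at the other nodes. Only $\mathbf h'\ge\mathbf h$ remains to be shown.

Let $\mathcal S:=\{m:h'_m<h_m\}$. A node of $\mathcal S$ with $d_m>0$ has $h'_m<\alpha$, so $d'_m=d_m$ by (12). Hence $d'_m\ge d_m$ on $\mathcal S$. Since injections sum to zero, $\mathcal S\ne\mathcal M$. If $\mathcal S$ were non-empty, the outflow on each of its boundary pipes would have strictly decreased, contradicting (1). ∎

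In particular, $\mathcal Q_1$ is down-closed. So is $\mathcal Q_2$, because decomposing a flow into paths and shrinking them preserves (8).

To *recover* a physical operating point from $\mathbf q\in\mathcal Q_3$, solve (11) with $\mathcal I_r=\mathbb R$ and $\theta_r=\bar h_r$, and with $\mathcal I_m=[-q_m,0]$ and $\theta_m=\bar h_r-H_m$ for $m\ne r$. By (12), the resulting withdrawals $\mathbf p\le\mathbf q$ and losses $\mathbf v$ satisfy

$$p_m>0\Rightarrow v_m\le H_m,\qquad p_m<q_m\Rightarrow v_m\ge H_m.\tag{13}$$

Thus $\mathbf p\in\mathcal Q_1$. This is the state in which every node draws its scheduled amount unless its pressure is insufficient. To quantify the loss, define $\rho(\kappa):=1/(1+\psi(\kappa))$, where

$$\psi(\kappa):=\begin{cases}\dfrac1{2\sqrt\kappa}\exp\Big(\dfrac32-\dfrac{27}{8\kappa}\Big),&1\le\kappa\le\dfrac94,\\[2ex]1-\dfrac1{\sqrt\kappa},&\dfrac94\le\kappa\le\dfrac{27}4,\\[2ex]1+\dfrac1{3\sqrt3}\Big(\ln\dfrac{4\kappa}{27}-2\Big),&\kappa\ge\dfrac{27}4.\end{cases}\tag{14}$$

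The main result follows. It and the remaining theorems are proved in the appendix.

**Theorem 2.** *On every network and for every $\mathbf q\in\mathcal Q_3$, the recovered vector $\mathbf p\in\mathcal Q_1$ satisfies $\mathbf0\le\mathbf p\le\mathbf q$ and*

$$\mathbf1^\top\mathbf p\ge\rho(\kappa)\,\mathbf1^\top\mathbf q.$$

*In particular, $\rho(1)=1/(1+\frac12e^{-15/8})\approx0.9288$.*

*Remark 1.* Suppose that unequal limits (3) must also hold at nodes that draw no water. Include the budgets $\bar h_r-\underline h_m$ of all nodes in $\kappa$, and run the recovery with every budget lowered to the smallest one. The maximum principle then gives (3) everywhere, and the bound of Theorem 2 holds with $\psi$ replaced by $\sqrt\kappa\,\psi$.

### B. Optimality

No recovery method can do better than Theorem 2, even if it starts from the MI-SOCP.

**Theorem 3.** *For every $\kappa\ge1$ and $\rho'>\rho(\kappa)$, there are a planar network with budget ratio $\kappa$ and a vector $\mathbf q\in\mathcal Q_2$ such that every $\mathbf p\in\mathcal Q_1$ with $\mathbf p\le\mathbf q$ has $\mathbf1^\top\mathbf p<\rho'\,\mathbf1^\top\mathbf q$.*

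Since $\mathcal U$ is down-closed, the periods can be recovered independently. Lemma 1 and Theorems 2–3 therefore give the next result.

**Corollary 1.** *Solving (P3) and then (11) once per period yields a feasible schedule for (P1) of value at least $\rho(\kappa)f_3$. Consequently,*

$$\rho(\kappa)f_3\le f_1\le f_2\le f_3.$$

*The infima of $f_1/f_2$ and of $f_1/f_3$ over all instances with budget ratio $\kappa$ both equal $\rho(\kappa)$.*

The scheme consists of $T+1$ continuous SOCPs, which can be solved to any prescribed accuracy in polynomial time. The direction binaries make (P2) NP-hard without improving its worst-case gap.

Theorem 2 holds for every relaxed point, whichever objective produced it. It thus covers the minimizers of the penalized relaxation in [1]. It also covers cost minimization. Suppose the pumping cost is minimized over $\mathcal Q_2$ or $\mathcal Q_3$ under linear service requirements. The recovered schedule then costs no more than the cheapest exact schedule meeting those requirements, and it keeps a fraction $\rho(\kappa)$ of the planned water in each period.

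### C. Serving the Entire Demand

An operator may prefer raising the pressure to curtailing. The next result bounds the true head losses when a relaxed schedule is withdrawn in full.

**Theorem 4.** *Let $\mathbf q\in\mathcal Q_3$, and let $\mathbf v$ be the losses that (1)–(2) produce for the withdrawals $\mathbf q$. For every $s\ge1$,*

$$\sum_{m:\,v_m\ge s\bar H}q_m\le e^{-27(s-1)/8}\,\mathbf1^\top\mathbf q.\tag{15}$$

*For each $s$ the factor is best possible, even for planar networks with $\kappa=1$ and $\mathbf q\in\mathcal Q_2$.*

Hence every node with $q_m>0$ has $v_m\le\bar H\big(1+\frac8{27}\ln(\mathbf1^\top\mathbf q/q_m)\big)$.

### D. Several Stations and Discharging Tanks

Return now to the full model (1)–(6). Let $\hat{\mathbf d}$ be a schedule that satisfies it with (2) relaxed to (8). For each period with nonzero injections, define:

- the supply head $\alpha_t$, the least of $\bar h_m$ over the supplying stations and of $\min\{\ell_m^0,\hat\ell_m^t\}$ over the emptying tanks;
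- the delivery head $\beta_t$, the greatest of $\underline h_m$ over all nodes and of $\bar\ell_m$ over the filling tanks;
- the friction power $E_t:=\sum_{(m,n)\in\mathcal P}c_{mn}|\hat d_{mn}^t|^3$.

**Theorem 5.** *Suppose $\alpha_t>\beta_t$ in these periods. Then there is a schedule satisfying (1)–(6) in which every injection lies between zero and its scheduled value. In particular, its pumping cost is no larger. The volume withheld from consumers is at most*

$$\frac{4\delta}{27}\sum_t\frac{E_t}{\alpha_t-\beta_t}.\tag{16}$$

*The schedule is found by solving (11) at most twice per period. The constant $4/27$ cannot be reduced.*

To interpret (16), note that (8) gives $E_t\le\sum_m\hat d_m^t\hat h_m^t$. If there are no tanks, all stations have the same head, and all nodes have the same limit, then $E_t/(\alpha_t-\beta_t)$ is at most the scheduled supply. At least $23/27\approx85.2\%$ of the demand is then delivered. The same bound holds for gas networks without compressors under common pressure bounds.

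## VI. Numerical Examples

Table I evaluates (14). The guarantee decays only as $1/\ln\kappa$.

**Table I. Fraction of a relaxed schedule that is always deliverable (rounded down)**

| $\kappa$ | 1 | 1.25 | 1.5 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| $\rho(\kappa)$ | 0.928 | 0.881 | 0.838 | 0.773 | 0.666 | 0.591 | 0.468 |

*Example 1.* Four nodes already show most of the gap. Take $c_{r1}=c_{r2}=1$, $c_{23}=5$, and $c_{12}\to0$, with unit budgets and demands $q_1=1$ and $q_3=1/\sqrt6$. The relaxation serves both demands by closing pipe $(1,2)$. Physically, nodes 1 and 2 share one pressure, and the best choice is $p_1=1$ and $p_3=1/3$. This delivers about 94.7% of the demand.

*Example 2.* Take the path $r$–1–2 with $\bar h_r=1$ and unit coefficients. Node 1 has unit demand and $\underline h_1=0$. Node 2 is a junction with $\underline h_2=5/9$. The relaxation serves the demand. Physically $h_1=h_2\ge5/9$, so at least $1/3$ of the demand is withheld. This equals $\frac4{27}\cdot\frac{1}{1-5/9}$, so (16) is attained.

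*Example 3.* Take the path 1–2–3–4 with $c_{12}=c_{34}=1$, $c_{23}\to0$, and zero pressure limits. Nodes 1 and 3 are stations of unit head and capacity. Nodes 2 and 4 have unit demands, and the relaxation serves both. If $h$ is the physical pressure at nodes 2 and 3, the delivery is at most $1+\min\{\sqrt{1-h},\sqrt h\}$. This is at most 85.4% of the demand, close to the guarantee of 85.2%.

## VII. Conclusions

The conic relaxation of the hydraulic law can be inexact on meshed networks, but the share of water it overstates is bounded independently of the topology. For one station this share has been determined exactly. A relaxation without binary variables attains the same bound, and some constant loss is unavoidable for any efficient method unless P = NP.

The guarantees concern total volume, so an individual node may be curtailed by much more. Theorem 4 gives the pressure needed to prevent this. Pumps on cycles and positive minimum pump flows are not covered. The best ratio achievable in polynomial time for $\kappa=1$, which lies between $\rho(1)$ and $1-\epsilon_0$, also remains open.

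## Appendix

### Proof of Theorem 1

We use the following result of Feige [19]. Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\epsilon_1>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fraction $\epsilon_1$ of the clauses.

*Construction.* All budgets equal $H=101^2$. Put $\eta=10^{-4}$ and

$$(W_a,W_b,\tau)=\begin{cases}(151,\ 203,\ 8500)&\text{for (P1)},\\(250,\ 29.5,\ 625)&\text{for (P2)}.\end{cases}$$

A *probe* with limit $L$ and demand $u$ at node $m$ is a consumer attached to $m$ alone, by a pipe with coefficient $(H-L)/u^2$. It can draw $u$ if and only if $v_m\le L$.

Every literal gets a *gadget* with two tanks $a$ and $b$. They accept at most $W_a$ and $W_b$ over the two periods together. The pipes have $c_{ra}=1/36$ and $c_{rb}=c_{ab}=1$. Node $a$ carries a probe with limit $400$ and demand $1$ in both periods.

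Every clause and every variable gets a *test*. This is a junction $z$ joined to the $b$ nodes of its three, respectively two, literals by pipes with coefficient $\eta^{-2}$. It carries a probe with limit $\tau-100$ and demand $\eta$. This demand is present only in period 1 for clauses, and only in period 2 for variables.

We may assume $0\le v_m\le H$ at all nodes. For (P1) this is the maximum principle. For (P2) it holds at the nodes visited by the flow, and the other losses can be reset to zero. Each $b$ node meets at most six tests, so its net outflow $e$ to them has $|e|\le606\eta<0.1$.

*Satisfiable formulas.* Set $v_a=400$ and $d_{ra}=120$. The gadget of a true literal is *low* in period 1 and *high* in period 2. For a false literal the order is reversed. The states are as follows.

| State | $v_b$ | $d_{rb}$ | $d_{ab}$ | $q_a$ | $q_b$ |
|---|---|---|---|---|---|
| low | 256 | 16 | −12 | 131 | $4-e$ |
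| high, (P1) | 10201 | 101 | 99 | 20 | $200-e$ |
| high, (P2) | 676 | 26 | 0 | 119 | $26-e$ |

Every test has a low neighbor in the period in which its demand is present. For (P2), feed it from that neighbor only, so that $v_z=257$. For (P1), the net inflow to $z$ is increasing in $v_z$. It is nonpositive at $v_z=256$, and at $v_z=8400$ it is at least $\eta(\sqrt{8144}-2\sqrt{1801})>\eta$. So the probe is served with $v_z\le8400$. In the other period, a $v_z\in[256,H]$ gives zero net inflow.

The tanks receive at least $W_a$ and $W_b$. Since $\mathcal Q_1$ and $\mathcal Q_2$ are down-closed, all demands and volumes can be met exactly.

*Formulas far from satisfiable.* Two local claims are needed.

(A) *A fully served gadget has $v_b>\tau$ in some period.* Its probe forces $v_a\le400$, so $d_{ra}\le120$. By (1),

$$7q_a+4q_b=7d_{ra}-7+(4d_{rb}-3d_{ab})-4e.$$

We show that the term in parentheses is at most $100$ whenever $v_b\le\tau$.

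- If $v_b\le400$, it is at most $4\sqrt{v_b}+3\sqrt{400-v_b}\le100$, by the Cauchy–Schwarz inequality.
- If $v_b>400$ in (P2), then $d_{ab}\ge0$, and it is at most $4\sqrt{625}=100$.
- If $v_b>400$ in (P1), it is at most $4\sqrt{400+y^2}-3y$ with $y=\sqrt{v_b-400}\in[0,90]$. This function of $y$ is convex and is below $100$ at both endpoints.

If $v_b\le\tau$ in both periods, then $7W_a+4W_b\le2\cdot933.4=1866.8$. The left side is $1869$ or $1868$, a contradiction.

(B) *A fully served test has a neighbor with $v_b<\tau$ in the period in which its demand is present.* Indeed $v_z\le\tau-100$, and some $b$ node sends water to $z$.

Treat $e$ as a free variable in $[-0.1,0.1]$. Each claim then involves boundedly many bounded variables under closed constraints, and the negation of its conclusion is a closed condition. There are finitely many such local systems. By compactness, there is an absolute constant $\epsilon_2>0$ such that both conclusions still hold when the gadget or test lacks less than $\epsilon_2$ of its water. Call the other gadgets and tests *deficient*.

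Declare a literal true if $v_b^1\le\tau$. If the two gadgets and the test of a variable are not deficient, then (A) and (B) show that at most one of its literals is true. Choose an assignment that agrees with these declarations on all such variables. By (B), it satisfies every clause that has a non-deficient test and contains only such variables.

Each deficient gadget or test affects at most five clauses. With $C$ clauses, the total shortfall is therefore at least $\epsilon_1\epsilon_2C/5$. The sum of all demands and volumes is $O(C)$, which proves the theorem. ∎

### Proof of Theorem 2

Scale all heads and pipe coefficients so that $\bar H=1$. The budgets then lie in $[\xi,1]$, where $\xi:=1/\kappa$. Let $\Lambda$ be increasing, continuous, and piecewise smooth on $[0,\infty)$, with $\Lambda(0)=0$. Define

$$I(u):=\int_0^u\Lambda'(w)^{3/2}\,dw,\qquad B(u):=I(u)-\Lambda(u)^{3/2}.$$

Consider any solution of (1)–(2) with withdrawals $\mathbf0\le\mathbf p\le\mathbf q$. Its losses are nonnegative by the maximum principle. On a pipe with $v_n\ge v_m$, Hölder's inequality and (2) give

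$$\frac{(\Lambda(v_n)-\Lambda(v_m))^{3/2}}{\sqrt{c_{mn}}}\le\sqrt{\frac{v_n-v_m}{c_{mn}}}\,\big(I(v_n)-I(v_m)\big)=d_{mn}\big(I(v_n)-I(v_m)\big).$$

By (1), the right sides sum to $\sum_mp_mI(v_m)$. Apply Lemma 2 with $\phi_m=\Lambda(v_m)$, split $q_m=p_m+(q_m-p_m)$, and use $H_m\le1$ on the first part. This gives

$$\sum_m(q_m-p_m)\frac{\Lambda(v_m)^{3/2}}{\sqrt{H_m}}\le\sum_mp_mB(v_m).\tag{17}$$

It suffices to find $\Lambda$ such that

$$\Lambda(u)^3\ge u\ \text{ on }[\xi,1],\qquad B(u)\le\psi(\kappa)\ \text{ on }[0,\infty).\tag{18}$$

Indeed, a curtailed node has $v_m\ge H_m$ by (13), and so $\Lambda(v_m)^{3/2}\ge\sqrt{H_m}$. Then (17) yields $\mathbf1^\top(\mathbf q-\mathbf p)\le\psi(\kappa)\mathbf1^\top\mathbf p$, which is the claim. In the setting of Remark 1, a curtailed node has $v_m\ge\xi$, so the fraction in (17) is at least $\sqrt\xi$. This proves the remark too.

To choose $\Lambda$, note that $B'=\Lambda'\big(\sqrt{\Lambda'}-\frac32\sqrt\Lambda\big)$ has the sign of $\Lambda'/\Lambda-9/4$.

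*Case $\xi>4/9$.* Put $K:=\xi^{1/3}e^{1-9\xi/4}$. Take $\Lambda(u)=\frac94Ku$ for $u\le4/9$, and $\Lambda(u)=Ke^{9u/4-1}$ afterwards. The ratio $\Lambda(u)^3/u$ equals one at $\xi$ and increases beyond it. The function $B$ increases up to $4/9$ and is then constant. Its largest value is

$$K^{3/2}\Big(\frac49\cdot\frac{27}8-1\Big)=\frac12\sqrt\xi\,e^{3/2-27\xi/8}=\psi(\kappa).$$

*Case $\xi\le4/9$.* Take $\Lambda(u)=\xi^{-2/3}u$ for $u\le\xi$, and $\Lambda(u)=u^{1/3}$ afterwards. The ratio $\Lambda'/\Lambda$ equals $1/u$ on the first piece and $1/(3u)$ on the second. So $B$ is largest at $u^*:=\max\{\xi,4/27\}$, where

$$B(u^*)=1+\frac1{3\sqrt3}\ln\frac{u^*}\xi-\sqrt{u^*}=\psi(\kappa).\tag{19}$$

In both cases (18) holds. ∎

### Proof of Theorem 3

*A family of planar networks.* Choose numbers

$$0=s_0<\dots<s_N,\qquad0=\Lambda_0<\dots<\Lambda_N,\qquad1=F_1\ge\dots\ge F_N>F_{N+1}=0.$$

Put $\sigma_j:=(\Lambda_j-\Lambda_{j-1})/(s_j-s_{j-1})$ and $\mu_j:=F_j-F_{j+1}$. Define $\nu_j$ by

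$$\sqrt{\Lambda_j}\Big(\mu_j+\frac{\nu_j}{\sqrt{s_j}}\Big)=F_j\sqrt{\sigma_j}-F_{j+1}\sqrt{\sigma_{j+1}},\tag{20}$$

where the last term is zero for $j=N$. Assume that all $\nu_j\ge0$.

At each level $k=1,\dots,N$, create one consumer with demand $\mu_k$ and budget $1$, and one with demand $\nu_k$ and budget $s_k$. Omit those with zero demand. Join a level-$k$ consumer with demand $q$ and budget $H$ to $r$ by its own line of $k$ pipes, the $j$th of which has coefficient

$$\frac{H(\Lambda_j-\Lambda_{j-1})}{\Lambda_kq^2}.$$

Lay the lines side by side in order of length. For every $j$, join the $j$th nodes of neighboring lines by a *tie* with coefficient $\epsilon$. The network is planar.

If the ties carry no flow, each line delivers its demand with a loss of exactly $H$. So the demand vector $\mathbf q$ lies in $\mathcal Q_2$, and $\mathbf1^\top\mathbf q=1+\sum_j\nu_j$.

*The physical delivery is at most $1+o(1)$ as $\epsilon\to0$.* For each $\epsilon$, take any $\mathbf p\in\mathcal Q_1$ with $\mathbf p\le\mathbf q$. All flows and losses are bounded, so it suffices to consider a limit point. In the limit, (7) still holds and the $j$th nodes of all lines share one loss $v_j$.

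By telescoping (20), the sum of $c^{-1/2}$ over the $j$th pipes of all lines is

$$\frac{F_j\sqrt{\sigma_j}}{\sqrt{\Lambda_j-\Lambda_{j-1}}}=\frac{F_j}{\sqrt{s_j-s_{j-1}}}.$$

If these pipes carry a total flow $F'_j$, then $v_j-v_{j-1}=(F'_j/F_j)^2(s_j-s_{j-1})$.

Suppose $F'_i>F_i$ for all $i\le j$. Then $v_j>s_j$, so the level-$j$ consumer with budget $s_j$ draws nothing. Hence $F'_{j+1}\ge F'_j-\mu_j>F_{j+1}$. By induction, $F'_1>1$ would give $0=F'_{N+1}>0$. Therefore $F'_1\le1$.

It remains to make $\sum_j\nu_j$ approach $\psi(\kappa)$ with budgets in $[\xi,1]$.

*Case $\xi\le4/9$.* Take $F_1=\dots=F_N=1$ and $\Lambda_j=s_j^{1/3}$, with equally spaced levels from $s_1=\xi$ to $s_N=u^*$. If $\xi\ge4/27$, then $N=1$ and $\nu_1=1-\sqrt\xi=\psi(\kappa)$.

Otherwise, concavity gives $\nu_j=\Lambda_j(\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}})>0$ for $j<N$. It also gives $\nu_N=\Lambda_N\sqrt{\sigma_N}-\sqrt{u^*}\ge3^{-1/2}-\sqrt{u^*}>0$. Summation by parts yields

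$$\sum_j\nu_j=\sum_j(s_j-s_{j-1})\sigma_j^{3/2}-\sqrt{u^*},$$

which tends to (19) as $N\to\infty$.

*Case $\xi>4/9$.* Take levels with spacing $\Delta$ from $s_1=4/9$ to $s_N=\xi$, and $\Lambda_j=e^{9s_j/4}$ for $j\ge1$. Then $\sqrt{\sigma_1/\Lambda_1}=3/2$, and

$$\sqrt{\frac{\sigma_j}{\Lambda_j}}=\frac32-\frac{27}{32}\Delta+O(\Delta^2)\ \ (j\ge2),\qquad\sqrt{\frac{\sigma_{j+1}}{\Lambda_j}}=\frac32+\frac{27}{32}\Delta+O(\Delta^2)\ \ (j\ge1).$$

Make $\nu_j=0$ for $j<N$ by setting

$$F_{j+1}=F_j\,\frac{\sqrt{\sigma_j/\Lambda_j}-1}{\sqrt{\sigma_{j+1}/\Lambda_j}-1}.\tag{21}$$

For small $\Delta$ these ratios lie in $(0,1)$. The first is $1-O(\Delta)$, and the others are $1-\frac{27}8\Delta+O(\Delta^2)$. As $\Delta\to0$, we get $F_N\to e^{-27(\xi-4/9)/8}$ and

$$\nu_N=\sqrt\xi\,F_N\big(\sqrt{\sigma_N/\Lambda_N}-1\big)\to\tfrac12\sqrt\xi\,e^{3/2-27\xi/8}=\psi(\kappa).$$

This completes the proof. ∎

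### Proof of Theorem 4

Normalize $\bar H=1$. With $\mathbf p=\mathbf q$, inequality (17) reads $\sum_mq_mB(v_m)\ge0$.

Take $\Lambda(u)=9u/4$ up to $4/9$, then $e^{9u/4-1}$ up to $s-5/9$, and then its tangent line. The function $B$ is at most $B(4/9)=1/2$ and is non-increasing beyond $4/9$.

Let $\Lambda_*:=\Lambda(s-5/9)=e^{9(s-1)/4}$, so that $\Lambda(s)=\frac94\Lambda_*$. Over $[s-5/9,s]$, the function $I$ grows by $\frac{15}8\Lambda_*^{3/2}$ and $\Lambda^{3/2}$ grows by $\frac{19}8\Lambda_*^{3/2}$. Hence $B(u)\le\frac12-\frac12e^{27(s-1)/8}$ for $u\ge s$, and (15) follows.

For sharpness, the case $s=1$ is attained by a single pipe. For $s>1$, use the last construction in the proof of Theorem 3 up to the level $s_{N-1}=s-5/9$. Add a level $s_N=s$ with $\Lambda_N=\frac94\Lambda_{N-1}$, so that $\sigma_N=\Lambda_N$. Define the $F_j$ by (21). The last ratio lies in $(0,1)$ and equals $1-O(\Delta)$.

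Now every $\nu_j$ vanishes, so all budgets equal one and the total demand is one. Under full withdrawal, the loss at level $j$ tends to $s_j$ as $\epsilon\to0$. The last consumer thus has a loss tending to $s$, and its demand $F_N$ tends to $e^{-27(s-1)/8}$ as $\Delta\to0$. Applying the construction with a parameter slightly above $s$ completes the proof. ∎

### Proof of Theorem 5

Periods without injections are given a large constant pressure and are otherwise ignored.

*Parcels.* Scan the schedule of tank $m$ in time order. Match each inflow or outflow, as far as possible, against earlier unmatched amounts of the opposite kind. Since $\hat\ell_m^T=\ell_m^0$, everything is eventually matched. This splits the schedule into finitely many *parcels*, each with a size, a filling period, and an emptying period.

At the end of any period, the unmatched amounts are all of one kind, and they account for $\hat\ell_m^t-\ell_m^0$. Therefore, if each parcel is shrunk equally at both ends, the new level $\ell_m^t$ lies between $\ell_m^0$ and $\hat\ell_m^t$. In particular, (5) is preserved.

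If a parcel is filled in period $t$ and emptied in period $t'$, then $\beta_t\ge\bar\ell_m\ge\alpha_{t'}>\beta_{t'}$. Sort the periods by decreasing $\beta_t$. In this order, every parcel is filled before it is emptied.

*Forward pass.* Process the periods in the sorted order. When period $t$ is reached, the parcels to be emptied in it have already been filled. Let $R_t$ be the total by which they fall short of their original sizes.

Decompose $\hat{\mathbf d}^t$ into paths from injecting to withdrawing nodes. Shrink the paths that start at tanks, so that each tank supplies only what its parcels hold. The resulting flow $\tilde{\mathbf d}$ has $|\tilde d_{mn}|\le|\hat d_{mn}^t|$. Its total supply $\tilde V$ is the scheduled supply minus $R_t$.

Solve (11) with $\mathcal I_m$ the interval between $0$ and $\tilde d_m$. Use $\theta_m=\alpha_t$ where $\tilde d_m>0$ and $\theta_m=\beta_t$ elsewhere. By (12), $h_m\le\alpha_t$ wherever $d_m>0$, and $h_m\ge\beta_t$ wherever $d_m<0$. By the maximum principle, $h_m\ge\beta_t$ at every node. If $\mathbf d=\mathbf0$, take all pressures equal to $\beta_t$.

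Let $V$ be the total supply of the minimizer. Since $\tilde{\mathbf d}$ is feasible for (11), first-order optimality gives

$$(\alpha_t-\beta_t)(\tilde V-V)\le\sum_{(m,n)\in\mathcal P}c_{mn}d_{mn}|d_{mn}|(\tilde d_{mn}-d_{mn})\le\frac4{27}E_t.$$

The last step uses $u|u|(w-u)\le u^2|w|-|u|^3\le\frac4{27}|w|^3$.

Split the new injection of each tank among its parcels. No parcel is filled beyond its original size or emptied beyond what it holds. Let $R'_t$ be the total deficit of the parcels filled in period $t$, and let $S_t$ be the flow withheld from consumers. Then

$$S_t+R'_t\le R_t+\frac4{27}\cdot\frac{E_t}{\alpha_t-\beta_t}.$$

Both $\sum_tR_t$ and $\sum_tR'_t$ count the filling deficit of every parcel exactly once. Summing over $t$ and multiplying by $\delta$ gives (16).

*Backward pass.* Some parcels may now be filled by more than they are emptied. Process the periods in the reverse order. When period $t$ is reached, the emptied amounts of the parcels filled in $t$ are final. Lower the tank inflows to match them, keep the consumer withdrawals, and apply Lemma 3 with $\alpha=\alpha_t$. Charge any resulting reduction in a tank's supply to the parcels it empties in period $t$.

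At the end, every parcel is filled and emptied by the same amount, so (5) holds. Equations (1)–(2) hold in every period. All pressures are at least $\beta_t$, and supplying nodes have pressures at most $\alpha_t$. Since $\ell_m^t\ge\min\{\ell_m^0,\hat\ell_m^t\}$, conditions (3), (4), and (6) follow. Example 2 shows that $4/27$ cannot be reduced. ∎
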